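# Counting and Localizing Undetectable Change Points in High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theory for multiple change points usually assumes that each change can be detected on its own. Under this assumption, Wang, Liu, Zhang and Liu showed that the changes of a high-dimensional quantile regression can be located as accurately as by an oracle that knows the coefficients. We ask what remains of consistency, and of this oracle property, when the changes are numerous and individually undetectable. Let $K$ be the order of their number, $s$ the number of active covariates, and $\theta$ the minimal spacing times the minimal squared jump. We show that the changes can still be counted, and that counting locates them. For weak jumps and $s\theta^2\le1$, the minimax localization error of the oracle is of order $\min\{1,\theta^{-1}\sqrt{s/K}\}$, although the check loss oracle estimator is inconsistent. With unknown coefficients and no upper bound on the jumps, the minimax error is $K^{-\Theta(\sqrt{\theta/\theta_*})}$, where $\theta_*=\sqrt{s\log K}+\log K$. For fixed $s$, consistency therefore holds exactly when $\theta\gg1/\log K$, whereas the usual condition is $\theta\gtrsim\log K$. The errors may be heteroscedastic and need have no moments.

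**Keywords:** Frequent changes, Minimax rate, Oracle property, Polynomial approximation

# 1 Introduction

Long data sequences are rarely homogeneous. The effects of the covariates may shift many times, and the noise may be heavy-tailed or depend on the covariates. Quantile regression (Koenker and Bassett, 1978) with piecewise constant coefficients accommodates both features. For a level $\eta\in(0,1)$, consider

$$Y_i=X_i^\top\beta^0(j)+\epsilon_i\quad\text{for }\widetilde\tau_{j-1}<i/n\le\widetilde\tau_j,\qquad \mathbb P(\epsilon_i\le0\mid X_i)=\eta,\tag{1.1}$$

where $X_i\in\mathbb R^p$ and $0=\widetilde\tau_0<\dots<\widetilde\tau_{\widetilde k+1}=1$. The union $S_*$ of the supports of the $\beta^0(j)$ has at most $s$ elements. Every segment has at least $\Delta$ observations. The jumps $v_j=\beta^0(j+1)-\beta^0(j)$ satisfy $\Delta\|v_j\|_2^2\ge\theta$, and we call $\theta$ the signal-to-noise ratio (SNR).

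Wang, Liu, Zhang and Liu (WLZL below) study (1.1) with a diverging number of changes. Their benchmark is the oracle estimator

$$\ddot{\boldsymbol\tau}=\arg\min_{\tau_1<\dots<\tau_{\widetilde k}}\ \sum_{j=1}^{\widetilde k+1}\ \sum_{n\tau_{j-1}<i\le n\tau_j}\rho_\eta\big(Y_i-X_i^\top\beta^0(j)\big),\tag{1.2}$$

where $\rho_\eta$ is the check loss. It is given the ordered list of coefficients and places all changes at once. They show that a feasible estimator matches its rate for $\max_j|\widehat\tau_j-\widetilde\tau_j|$ when $\theta\gtrsim s\log^{1+\xi}(n\vee p)$. That condition allows the coefficients of every segment to be estimated, which the oracle does not have to do. How much signal does the oracle itself need, and can it still be matched at that level?

Existing optimality theory concerns changes that can be found one at a time. See Wang, Yu and Rinaldo (2020), Verzelen et al. (2023) and Pilliat et al. (2023) for means, and Lee et al. (2018), Rinaldo et al. (2021) and Cho and Li (2025) for regression. With $K$ changes in an $s$-dimensional Gaussian mean, individual detection takes an SNR of order

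$$\theta_*=\sqrt{s\log K}+\log K.$$

The familiar impossibility results below this level hide one or two changes in a long homogeneous stretch. They leave open what happens when weak changes occur throughout the sample. To our knowledge, neither consistency nor minimax rates have been established in that case.

Two lines of work supply ideas that we use. Müller and Stadtmüller (1999) and Hao, Niu and Xiao (2023) observed that lagged differences of a sequence carry information on its sum of squared jumps. Polynomial approximation and moment matching were developed for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011). The closest counting results are those of Wu and Yang (2019) on support size, where a similar square root appears in the exponent, and of Carpentier and Verzelen (2019) on the number of nonzero normal means. There the objects to be counted occupy known cells. Here the segments, the coefficients and the error law are all unknown.

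This paper makes three contributions.

First, we give a statistic of blockwise quantile regressions to which each change contributes a known amount, wherever it falls within a block. The unknown bias of the fits cancels exactly.

Second, we find the minimax rate of the oracle. For weak jumps and $s\le\sqrt K$, it is consistent exactly when $\theta\gg\sqrt{s/K}$. The estimator (1.2) already fails at a small constant $\theta$.

Third, we find the minimax rate without the oracle, up to constants in the exponent. Consistency holds exactly when $\theta\gg\theta_*/\log^2K$. The oracle property fails even if all jump sizes are known within a factor of two.

Section 2 describes the estimators, Section 3 states their properties, and Section 4 concludes. All proofs are in the Supplementary Materials.

# 2 Methodology

We write $|\cdot|$ for the Euclidean norm and put $K=n/\Delta$, taken to be an integer. Segment lengths lie in $[\Delta,A\Delta]$ for a fixed $A\ge3$, so $\widetilde k\asymp K$. The jumps satisfy $\theta\le\Delta|v_j|^2\le\bar\theta$, where $\bar\theta=\infty$ is allowed.

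We estimate the counting function $N(i)=\#\{1\le j\le\widetilde k:n\widetilde\tau_j<i\}$ under the loss

$$\mathcal L=K^{-1}\max_{i\le n}|\widehat N(i)-N(i)|.$$

Final estimates are clipped to $[0,K]$. Let $\widehat k$ be the integer nearest to $\widehat N(n)$, and let $n\widehat\tau_j$ be the first $i$ with $\widehat N(i)\ge j-1/2$. The bounds on the spacing give

$$|\widehat k/\widetilde k-1|+\max_{j\le\widehat k\wedge\widetilde k}|\widehat\tau_j-\widetilde\tau_j|\le C(\mathcal L+1/K).$$

Conversely, if $\widetilde k$ is known, locations with maximal error $e$ give a count with $\mathcal L\le e+1/K$. So $\mathcal L$ is equivalent to the localization error of WLZL down to order $1/K$. Consistency means $\mathbb E\mathcal L\to0$. It does not mean $\widehat k=\widetilde k$, which is unattainable at the signal levels considered here.

## 2.1 New Estimation and Algorithms

### 2.1.1 A Counting Identity

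For a sequence $a=(a_t)$ in a Euclidean space, define

$$U_t(a)=\langle a_{t+1}-a_t,\ a_{t+2}-a_{t-1}\rangle.$$

This vanishes when $a_{t+1}=a_t$. If $a_{c-2}=a_{c-1}=u$ and $a_{c+1}=a_{c+2}=u'$, then

$$U_{c-1}(a)+U_c(a)=|u'-u|^2,\quad\text{whatever the value of }a_c.\tag{2.1}$$

A block that straddles a change thus drops out. The two factors of $U_t$ also use different entries, so independent noise causes no bias.

Below, a *fit* is an unpenalized quantile regression on a specified set of covariates, with ties broken lexicographically. We write $t(i)$ for the block containing observation $i$. Terms involving incomplete or missing blocks are omitted.

### 2.1.2 The Quadratic Counting Approach

**Algorithm 1: Quadratic counting (QC), for the oracle.**

**Step 1.** Cut the sample into blocks of length $b=\lfloor\Delta/6\rfloor$. Compute the fit $\widehat\beta_t$ on $S_*$ in each block.

**Step 2.** Put $\widehat Q(i)=\Delta\sum_{t\le t(i)}U_t(\widehat\beta)$ and $Q_j=\Delta\sum_{l\le j}|v_l|^2$.

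**Output.** $\widehat N(i)=\arg\min_j|Q_j-\widehat Q(i)|$.

QC needs $O(K)$ fits. It uses the oracle only through $S_*$ and the jump sizes.

### 2.1.3 The Chebyshev Counting Approach

When the jump sizes are unknown, every change must contribute the same amount. We therefore estimate a polynomial of the squared jump that approximates the indicator of a change. With a small constant $c_1$ and a large constant $C_1$, put

$$\theta_+=\bar\theta\wedge\theta_*,\quad L=\Big\lfloor\frac{c_1\log K}{\log(e\theta_*/\theta_+)}\Big\rfloor,\quad B=C_1\theta_+,\quad b=\Big\lfloor\frac{\Delta}{24L}\Big\rfloor.$$

If $L=0$, return $\widehat N=0$. Otherwise let $z_1,\dots,z_L$ be the zeros of the degree $L$ Chebyshev polynomial of the interval $[\theta,B]$.

**Algorithm 2: Chebyshev counting (CC).** Steps 1 to 3 use a set $S$ of covariates.

**Step 1.** Cut the sample into blocks of length $4Lb$. Split each block into $4L$ subsamples according to the index modulo $4L$, and compute their fits $\widehat\beta_{t,l}$.

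**Step 2.** For each $t$, put $y_l=\sqrt\Delta(\widehat\beta_{t+3,l}-\widehat\beta_{t,l})$ and

$$\widehat P_t=\frac1{(2L)!}\sum_{\pi}\prod_{l=1}^L\Big(1-\frac{\langle y_{\pi(2l-1)},y_{\pi(2l)}\rangle}{z_l}\Big),$$

where $\pi$ ranges over the permutations of $\{1,\dots,2L\}$. Let $W_t$ be the inner product of the averages of $y_{2L+1},\dots,y_{3L}$ and of $y_{3L+1},\dots,y_{4L}$. Set $\widehat D_t=1$ if $W_t>C_1\theta_*/2$ or $\max_l|y_l|>\sqrt\Delta\,b^{-0.492}$. Otherwise set $\widehat D_t=1-\widehat P_t$.

**Step 3.** Put $\widehat N_S(i)=\frac12\sum_{t\le t(i)}U_t(\widehat D)$, with each summand clipped to $[-\sqrt K,\sqrt K]$.

**Output.** $\widehat N_{\widehat S}$, where $\widehat S$ minimizes $\max_{\#S'\le s}\|\widehat N_{S\cup S'}-\widehat N_S\|_\infty$ over $\#S\le s$.

A recursion over subsets computes $\widehat P_t$ in $K^{O(1)}$ operations. CC thus runs in polynomial time when $S_*$ is known or $s$ is fixed.

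# 3 Theoretical Properties

**Assumption A.** The pairs $(X_i,\epsilon_i)$ are i.i.d. For every $2s$-sparse unit vector $u$, $\|u^\top X\|_{\psi_2}\le C_0$ and $\mathbb E(u^\top X)^2\ge1/C_0$. The conditional density $f(\cdot|X)$ of $\epsilon$ is bounded by $C_0$, is $C_0$-Lipschitz, and satisfies $f(0|X)\ge1/C_0$.

**Assumption B.** Segment lengths lie in $[\Delta,A\Delta]$, $\theta\le\Delta|v_j|^2\le\bar\theta$, and $\#S_*\le s\le p$.

**Assumption C.** $\Lambda:=s\log(n\vee p)\le\Delta^{1/100}$.

Assumption C makes the blocks long enough for a fit, and its exponent is chosen for convenience. We take $C_0$ large enough to admit standard Gaussian covariates with Gaussian errors. Constants $c,c_0,C$ depend only on $(\eta,A,C_0)$, and $K$ is sufficiently large.

Let $\mathcal R$ be the minimax value of $\mathbb E\mathcal L$ over this class. Let $\mathcal R_{\rm or}$ be the minimax value when the estimator is also given $\widetilde k$ and the ordered list of coefficients.

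## 3.1 Results for the Oracle

**Theorem 3.1.** Suppose Assumptions A–C hold.

(1) If $\bar\theta\le\theta_*$, then QC satisfies $\mathbb E\mathcal L\le C\theta^{-1}\sqrt{(s+\bar\theta)/K}$.

(2) If $\theta\le c_0$, then $\mathcal R_{\rm or}\ge c\min\big\{1,\theta^{-1}\sqrt{(s\wedge\theta^{-2})/K}\big\}$.

In particular, if $\bar\theta\le1$, $\theta\le c_0$ and $s\theta^2\le1$, then

$$\mathcal R_{\rm or}\asymp\min\Big\{1,\ \frac1\theta\sqrt{\frac sK}\Big\}.$$

The dimension enters this rate even though all coefficients are known. It does not enter the oracle rate of WLZL. The next result shows that minimizing the check loss does not attain the rate.

**Proposition 3.2.** There are constants $A,c_0,c$ with the following property. For every $\theta\le c_0$ and arbitrarily large $K$, there is a model in the class with $s=1$, $\eta=1/2$ and $\bar\theta=\theta$ in which

$$\mathbb P\big(\max_j|\ddot\tau_j-\widetilde\tau_j|\ge c\big)\ge1/2.$$

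This remains true if (1.2) is restricted to segment lengths in $[\Delta,A\Delta]$.

## 3.2 Results for Unknown Coefficients

**Theorem 3.3.** Suppose Assumptions A–C hold, $\theta\le c_0\theta_*$, $\bar\theta\ge2\theta\vee\Delta^{-1/100}$, and $s\log(2p)\le K^{1/4}$. Put

$$\Psi=\sqrt{\frac{\theta}{\theta_+}}\ \frac{\log K}{\log(e\theta_*/\theta_+)}.$$

(1) CC satisfies $\mathbb E\mathcal L\le Ce^{-c\Psi}$.

(2) Every estimator of $\widetilde k$ has $\sup\mathbb E|\widehat k-\widetilde k|/K\ge ce^{-C\Psi}$, even if $S_*$ and the law of $(X,\epsilon)$ are known.

Hence $ce^{-C\Psi}\le\mathcal R\le Ce^{-c\Psi}$.

For $\bar\theta=\infty$ we have $\Psi=\sqrt{\theta/\theta_*}\log K$. Consistency then holds if and only if $\theta\log^2K/\theta_*\to\infty$. Table 1 lists some special cases.

Table 1: Minimax errors for fixed $s$ and $\theta\le c_0$, under the conditions of the theorems.

| Coefficients | Jumps | Minimax error | Consistent if and only if |
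|---|---|---|---|
| known | $\bar\theta\le1$ | $\min\{1,1/(\theta\sqrt K)\}$ | $\theta\sqrt K\to\infty$ |
| unknown | $\bar\theta=4\theta$ | $\exp\{-\Theta(\log K/\log(\theta^{-1}\log K))\}$ | $\theta=K^{-o(1)}$ |
| unknown | $\bar\theta=\infty$ | $\exp\{-\Theta(\sqrt{\theta\log K})\}$ | $\theta\log K\to\infty$ |

**Remark 3.4.** Fix $s$ and a small $\theta$, and let $\bar\theta=4\theta$. The oracle has error of order $K^{-1/2}$, while the best feasible error is $K^{-\Theta(1/\log\log K)}$. Consistency therefore survives the removal of the SNR condition, but the oracle property does not. In the model of Proposition 3.2, CC is consistent without the coefficients, while (1.2) is inconsistent with them.

# 4 Summary

Frequent changes in a quantile regression can be counted and located far below the level at which any one of them can be detected. We found the thresholds and rates with and without knowledge of the coefficients. The constants in the exponent of Theorem 3.3 remain open, as do the oracle rate for $s\theta^2\gg1$ and an efficient search for a large unknown support. Our proofs allow heteroscedasticity through the covariates but require the law of $(X_i,\epsilon_i)$ to be constant in time. We have not studied the estimators numerically.

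# References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36**.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**.

Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Stat.* **17**.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26**.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**.

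Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2018). Oracle estimation of a change point in high-dimensional quantile regression. *J. Amer. Statist. Assoc.* **113**.

Lépingle, D. (1976). La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete* **36**.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**.

Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* **27**.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* **17**.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**.

Rinaldo, A., Wang, D., Wen, Q., Willett, R. and Yu, Y. (2021). Localizing changes in high-dimensional regression models. *AISTATS*.

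Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51**.

Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: Penalization, CUSUM and optimality. *Electron. J. Stat.* **14**.

Wang, X., Liu, B., Zhang, X. and Liu, Y. Efficient multiple change point detection and localization for high-dimensional quantile regression with heteroscedasticity.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**.

# Supplementary Materials

## A. Block fits

Fix $S\supseteq S_*$ with $\#S\le2s$, and restrict all vectors to $S$. In both algorithms $c\Delta^{0.99}\le b\le\Delta$, so $\Lambda\le b^{0.011}$. Terms $o(\cdot)$ are uniform as $K\to\infty$. Put

$$\psi(y)=\eta-1\{y\le0\},\quad H=\mathbb E f(0|X)XX^\top,\quad g(v)=H^{-1}\mathbb E X\psi(\epsilon+X^\top v),\quad r=b^{-0.49}.$$

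The eigenvalues of $H$ lie in $[c,C]$, and $|g(v)|\asymp|v|\wedge1$. The upper bound on $g$ uses boundedness of $f$. The lower bound follows from

$$v^\top Hg(v)\ge c\,\mathbb E|X^\top v|(|X^\top v|\wedge1)\ge c|v|(|v|\wedge1),$$

where the last step uses the Paley–Zygmund inequality.

The next lemma adapts the convexity argument of Pollard (1991) and Knight (1998) to a sample that may contain a change.

**Lemma A.1.** Let $I$ contain $b$ observations. Suppose a fraction $\alpha$ have coefficient $\beta+v$ and the rest have coefficient $\beta$. Put $a=\alpha|g(v)|$ and $\xi_I=H^{-1}b^{-1}\sum_IX_i\psi(\epsilon_i)$. With probability at least $1-e^{-4\Lambda}$, we have $|\xi_I|\le C\sqrt{\Lambda/b}$, and every minimizer $\widehat\beta_I$ of the check loss satisfies:

(a) $|\widehat\beta_I-\beta-\alpha g(v)-\xi_I|\le b^{-0.6}$ if $a\le r/2$;

(b) $|\widehat\beta_I-\beta|\ge cr$ if $a>r/2$.

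*Proof.* The bound on $\xi_I$ is the sub-Gaussian norm bound, and it gives $|\xi_I|=o(r)$. Put $e_i=Y_i-X_i^\top\beta$. Knight's identity states that

$$\rho_\eta(e_i-X_i^\top u)-\rho_\eta(e_i)=-u^\top X_i\psi(e_i)+\varphi_i(u),\qquad\varphi_i(u)=\int_0^{X_i^\top u}(1\{e_i\le t\}-1\{e_i\le0\})\,dt.$$

Let $|u|\le r$. Since $f$ is bounded and Lipschitz,

$$b^{-1}\sum_I\mathbb E\varphi_i(u)=\tfrac12u^\top Hu+O(r^3+ar^2).$$

Also $0\le\varphi_i(u)\le|X_i^\top u|1\{|e_i|\le|X_i^\top u|\}$, so $\mathbb E\varphi_i(u)^q\le q!\,C^qr^{q+1}$.

Apply Bernstein's inequality on a $b^{-2}$-net of the ball, which has at most $e^{C\Lambda}$ points. Extend to the ball using that $\varphi_i$ is $|X_i|$-Lipschitz and $\max_I|X_i|\le C\sqrt\Lambda$ with the required probability. The centered average of the $\varphi_i$ is then uniformly

$$O\big(\sqrt{r^3\Lambda/b}+r\Lambda/b\big)=o(b^{-1.2}).$$

For an observation with coefficient $\beta+v$, each unit projection of $X_i\{\psi(e_i)-\psi(\epsilon_i)\}$ has $q$th absolute moment at most $q!\,C^q(|v|\wedge1)$. Bernstein's inequality therefore also gives

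$$b^{-1}\sum_IX_i\psi(e_i)=H(\alpha g(v)+\xi_I)+O\big(\sqrt{a\Lambda/b}+\Lambda/b\big).$$

Thus, uniformly on $|u|\le r$, the average loss at $\beta+u$ minus that at $\beta$ is

$$F(u)=\tfrac12u^\top Hu-u^\top Hz+(1+a/r)\,o(b^{-1.2}),\qquad z=\alpha g(v)+\xi_I.$$

In case (a), $F(u)>F(z)$ on the sphere $|u-z|=b^{-0.6}$, and convexity gives the claim. In case (b) the remainder is $o(ra)$. A small constant multiple of $rg(v)/|g(v)|$ has $F\le-c'ra$. For $c$ small enough, $F>-c'ra$ on $|u|\le cr$. ∎

In case (a), define the *surrogate* $\beta'_I$ to be $\widehat\beta_I$ if the conclusion of (a) holds, and $\beta+\alpha g(v)+\xi_I$ otherwise. It has two properties.

**(F1)** It depends only on the observations in $I$, always satisfies the bound in (a), and has covariance at most $C/b$ times the identity.

**(F2)** If $\alpha=0$, then $\mathbb E\beta'_I=\beta+\nu$, where $\nu$ depends neither on $I$ nor on $\beta$. Indeed, by equivariance $\beta_I'-\beta$ is a fixed function of $(X_i,\epsilon_i)_{i\in I}$.

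Call a block a *transition* if it contains the first observation after a change. Transitions are at least six blocks apart, and every other block lies in one segment.

Let $\mathcal E$ be the event that Lemma A.1 holds for every fit on every set $S_*\cup S'$ with $\#S'\le s$. In a transition, either adjacent coeffic, taken as $\beta$, is included. A union bound gives $\mathbb P(\mathcal E)\ge1-C/n$. Since $\mathcal L\le1$, the complement of $\mathcal E$ is negligible in both upper bounds.

## B. Proof of Theorem 3.1(1)

Here $|v_j|^2\le\theta_*/\Delta=o(r^2)$, so case (a) always applies and we may use surrogates.

By independence, $\mathbb EU_t(\beta')=U_t(\mathbb E\beta')$. Among four consecutive blocks, the means differ by vectors of squared norm at most $C(\bar\theta+1)/\Delta$. Hence (F2) and (2.1) give

$$\mathbb E\widehat Q(i)=Q_{N(i)}+O(\bar\theta+1).$$

By (F1), each $\Delta U_t$ has variance at most $C(s+\bar\theta)$. The terms within a residue class of $t$ modulo 4 are independent. Doob's inequality and $\bar\theta\le\theta_*\le2\sqrt{sK}$ now give

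$$\mathbb E\max_i|\widehat Q(i)-Q_{N(i)}|\le C\sqrt{K(s+\bar\theta)}.$$

Finally, $Q_j-Q_{j-1}\ge\theta$ implies $|\widehat N(i)-N(i)|\le2|\widehat Q(i)-Q_{N(i)}|/\theta$. ∎

## C. Proof of Theorem 3.3(1)

If $L=0$, then $\Psi\le1/c_1$ and the claim is trivial. Otherwise $1\le L\le\log K$. Put $P(x)=\prod_l(1-x/z_l)$. Since $B\ge2\theta$, the explicit formula for Chebyshev polynomials gives

$$\begin{gathered}P(0)=1,\qquad\sup_{[\theta,B]}|P|\le2e^{-2L\sqrt{\theta/B}},\qquad\prod_lz_l\ge(B/8)^L,\\ |P(x+\mathrm ih)|\le e^{CL\sqrt{h/B}}\quad\text{for }0\le x,h\le B.\end{gathered}\tag{C.1}$$

In Steps 1 to 4, fix $S=S_*\cup S'$ and a pair of blocks $(t,t+3)$. Call the pair *regular* if neither block is a transition. For a regular pair, let $D_t\in\{0,1\}$ indicate a change between the blocks, and let $\mu$ be $\sqrt\Delta$ times the difference of their coefficients.

For any other pair, take $\beta$ in Lemma A.1 to be the coefficient of the block that is not a transition. Put $\mu=\pm\sqrt\Delta\,\alpha g(v)$, using the first subsample of the transition, with the plus sign if the transition is block $t+3$. The fractions $\alpha$ of its subsamples differ by at most $1/b$. In all cases write $x=|\mu|^2$.

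**Step 1: very large jumps.** Put $R=\sqrt\Delta\,b^{-0.492}$. On $\mathcal E$, every $\sqrt\Delta|\xi_I|$ is $o(R)$. Also $R^2\ge\Delta^{0.016}\gg\theta_*$.

Suppose $|\mu|>R/2$. If case (b) applies to some subsample, then some $|y_l|$ exceeds $R$. Otherwise $y_l=\mu+o(R)$ for all $l$, so $W_t>C_1\theta_*/2$. Either way $\widehat D_t=1$ on $\mathcal E$, and we set $D'_t=1$.

Suppose instead that $|\mu|\le R/2$. Then case (a) applies throughout, and $\max_l|y_l|\le R$ on $\mathcal E$. From now on compute $y_l,\widehat P_t,W_t$ from the surrogates, and set

$$D_t'=1-\widehat P_t\,1\{W_t\le C_1\theta_*/2\}.$$

In both cases $D'_t=\widehat D_t$ on $\mathcal E$.

In the second case, $y_l=\mu+\zeta_l+\omega_l$. Here $\zeta_l$ is centered and $C\sqrt L$-sub-Gaussian, and $|\omega_l|\le\delta_0:=\Delta^{-0.09}$. These variables are independent across $l$, so $\widehat P_t$ and $W_t$ are independent. For a regular pair, (F2) gives $\mathbb Ey_l=\mu$ exactly.

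**Step 2: the mean of $\widehat P_t$.** For a regular pair, $\mathbb E\widehat P_t=P(x)$.

For any pair with $x\le B$, each $\langle\mathbb Ey_l,\mathbb Ey_{l'}\rangle$ is within $\delta_1=3\delta_0\sqrt B$ of $x$. With $h=L\delta_1$,

$$|z_l-x|+\delta_1\le(1+1/L)\,|z_l-x-\mathrm ih|.$$

Therefore $|\mathbb E\widehat P_t|\le e|P(x+\mathrm ih)|\le C$. The last step uses (C.1) and $L^2h/B\le C\Delta^{0.03-0.09+0.005}$.

**Step 3: the second moment of $\widehat P_t$.** Put $\Sigma=2\mu\mu^\top+CL\,\mathrm{Id}$. The second moment matrix of $(1,y_l)$ is at most $2\,\mathrm{diag}(1,\Sigma)$. The statistic $\widehat P_t$ is a linear function of $\bigotimes_{l\le2L}(1,y_l)$. At the cost of a factor $4^L$, we may thus compute its second moment with i.i.d. $y_l\sim N(0,\Sigma)$.

Expand the product defining $\widehat P_t$. Its part of degree $2j$ is $(-1)^je_j(1/z_1,\dots,1/z_L)M_j$. Here $e_j$ is the elementary symmetric polynomial, and $M_j$ averages products of $j$ inner products with distinct indices.

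By Jensen's inequality, it suffices to bound the average over the pairings of $2j$ fixed indices. Two pairings form a union of cycles. A cycle through $2q$ indices contributes

$$\operatorname{tr}\Sigma^{2q}\le d\|\Sigma\|^{2q},\qquad d=\operatorname{tr}\Sigma^2/\|\Sigma\|^2.$$

With one pairing fixed, the sum of $d^{\#\text{cycles}}$ over the other is $d(d+2)\cdots(d+2j-2)$. Hence

$$\mathbb EM_j^2\le\|\Sigma\|^{2j}\frac{(d+2L)^j}{j!}\le e^L\Big(\frac{\operatorname{tr}\Sigma^2}{L}+2\|\Sigma\|^2\Big)^j\le e^L\{C(x+\theta_*)\}^{2j},$$

using $sL+L^2\le\theta_*^2$. The triangle inequality and (C.1) give

$$(\mathbb E\widehat P_t^2)^{1/2}\le C^L\prod_l\Big(1+\frac{C(x+\theta_*)}{z_l}\Big)\le\Big(\frac{C(B+x+\theta_*)}B\Big)^L,\tag{C.2}$$

with $C$ independent of $C_1$.

**Step 4: the effect of $W_t$.** The two averages of the $\zeta_l$ in $W_t$ are independent and $C$-sub-Gaussian. Conditioning on one of them shows that, for $u\ge1$,

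$$\mathbb P\big(|W_t-x|>C(\sqrt{xu}+\sqrt{su}+u)\big)\le Ce^{-u}.$$

For $x=0$ and $C_1$ large, this gives $\mathbb P(W_t>C_1\theta_*/2)\le C/K$.

We always have $x\le C\bar\theta$. For $C_1$ large, $x>B$ is thus possible only if $B=C_1\theta_*$. In that case, taking $u=c(x/\theta_*)\log K$ gives $\mathbb P(W_t\le B/2)\le CK^{-cC_1x/B}$. By independence and (C.2),

$$\mathbb E(1-D'_t)^2\le C(Cx/B)^{2L}K^{-cC_1x/B}\le CK^{-2}$$

for $C_1$ large. For $x\le B$, (C.2) and a small $c_1$ give $\mathbb E\widehat P_t^2\le K^{1/8}$.

Combining these bounds with Step 2 and (C.1), every pair satisfies

$$|\mathbb ED'_t|\le C,\qquad\mathbb E(D_t')^2\le CK^{1/8},$$

and every regular pair satisfies

$$|\mathbb ED'_t-D_t|\le\varepsilon:=2e^{-2L\sqrt{\theta/B}}+C/K.$$

**Step 5: counting.** For pairs that are not regular, put $D_t=\mathbb ED'_t$. Around a transition at block $m$, the entries $D_{m-5},\dots,D_{m+2}$ have the form

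$$0,\ 0,\ *,\ 1,\ 1,\ *,\ 0,\ 0,$$

with bounded entries at the stars. Two applications of (2.1) show that each change contributes 2. Thus $\frac12\sum_{t\le t(i)}U_t(D)=N(i)+O(1)$.

The factors of $U_t(D')$ use the disjoint sets of blocks $\{t,t+1,t+3,t+4\}$ and $\{t-1,t+2,t+5\}$. Consequently

$$\mathbb EU_t(D')=U_t(D)+O(\varepsilon),\qquad\mathbb EU_t(D')^2\le CK^{1/4}.$$

Clipping at $\sqrt K$ changes each mean by at most $CK^{-1/4}$. The terms within a residue class modulo 7 are independent.

Apply Bernstein's inequality with a union bound over the endpoints and over $S'$. The logarithm of the number of events is $O(K^{1/4})$. With probability at least $1-C/K$,

$$E_*:=\max_{S'}\|\widehat N_{S_*\cup S'}-N\|_\infty\le C(K\varepsilon+K^{3/4}).$$

**Step 6: selection.** The criterion at $S_*$ is at most $2E_*$, so the criterion at $\widehat S$ is as well. Comparison with $\widehat N_{\widehat S\cup S_*}$ gives $\|\widehat N_{\widehat S}-N\|_\infty\le3E_*$. The theorem follows because $L\sqrt{\theta/B}\ge c\Psi$ and $\Psi\le\log K$. ∎

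## D. Lower bounds

Take standard Gaussian covariates and independent errors $N(-\Phi^{-1}(\eta),1)$. All coefficients lie in $\mathbb R^s$. Let $\ell_u$ be the likelihood ratio of one observation with coefficient $u$ against coefficient $0$. For small $|u||u'|$,

$$\mathbb E_0\ell_u\ell_{u'}=\mathbb Ee^{(X^\top u)(X^\top u')}=\{(1-u^\top u')^2-|u|^2|u'|^2\}^{-1/2}=e^{u^\top u'+O(|u|^2|u'|^2)}.\tag{D.1}$$

### D.1 Proof of Theorem 3.1(2)

We construct a periodic list that can be traversed at two speeds with nearly the same law. The second moment is controlled through two independent paths, as in Arias-Castro et al. (2008). Our list makes the term linear in $\theta$ a martingale, so that the effective signal is $\theta^2$.

Reducing $s$ if necessary, assume $s\theta^2\le1$. Fix a small $c_2$ and take $2c_0^2\le c_2$. Put $q=\max\{2,\lfloor c_2(s\wedge K)\rfloor\}$. Let $h$ be the largest multiple of $q$ not exceeding $\min\{K/12,\ c_2q/\theta^2\}$.

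*The list.* Let $(\mathbf e_j)$ be orthonormal vectors indexed modulo $q$, and set $\beta^0(j)=\kappa(\mathbf e_j-\mathbf e_{j+1})$. These vectors span $q-1\le s$ dimensions, so they embed in $\mathbb R^s$. All jumps have the same size. Choose $\kappa$ so that $\Delta|v_j|^2=\theta$, which gives $\Delta\kappa^2\le\theta/6$. With $\chi(d)=1\{q\text{ divides }d\}$,

$$\langle\beta^0(j),\beta^0(j+d)\rangle=\kappa^2G(d),\qquad G(d)=2\chi(d)-\chi(d-1)-\chi(d+1).$$

*One stretch.* A stretch consists of $2h$ cells of $3\Delta$ observations. Draw fair bits $b_1,\dots,b_h$ and put $b_{2h+1-t}=1-b_t$. In cell $t$, the list advances:

- at the start of the cell;
- after $\Delta$ observations, if $b_t=1$;
- after $2\Delta$ observations, if the stretch is *fast*.

A slow stretch has $3h$ segments and a fast one has $5h$. Both numbers are multiples of $q$, and all lengths lie in $[\Delta,3\Delta]$.

Take two independent copies of the bits at the same speed, and put $Z_t=\sum_{u\le t}(b_u-b'_u)$. Then $Z_{2h-t}=Z_t$. Up to time $h$, $Z$ is a random walk with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. Cell $t$ contributes $\Delta\kappa^2\{G(Z_{t-1})+2G(Z_t)\}$ to the sum of inner products of the two coefficient sequences.

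By (D.1), the likelihood ratio of a stretch against zero coefficients has second moment

$$\mathbb E\exp\Big\{6\Delta\kappa^2\sum_{t=0}^{h-1}G(Z_t)+O(\theta+h\theta^2/\Delta)\Big\}.\tag{D.2}$$

The conditional mean of $\chi(Z_{t+1})-\chi(Z_t)$ is $-G(Z_t)/4$. Therefore $\sum_{t<h}G(Z_t)=4\mathcal M_h+O(1)$ for a martingale $\mathcal M$. Its increments are bounded by 1 and vanish unless $Z_t\in\{-1,0,1\}$ modulo $q$.

Let $V$ count such times $t<h$. By Hoeffding's lemma and Cauchy–Schwarz,

$$\mathbb Ee^{\lambda\mathcal M_h}\le(\mathbb Ee^{2\lambda^2V})^{1/2}.$$

The walk modulo $q$ has eigenvalues $\cos^2(\pi l/q)$. From any starting point, therefore,

$$\mathbb EV\le\frac{3h}q+\frac3q\sum_{l=1}^{q-1}\sin^{-2}(\pi l/q)\le V_0:=3h/q+q\le4c_2/\theta^2.$$

Expanding $(1+a)^V$ over ordered visit times and using the Markov property gives $\mathbb E(1+a)^V\le(1-aV_0)^{-1}$ when $aV_0<1$. Take $\lambda=24\Delta\kappa^2\le4\theta$ and $a=e^{2\lambda^2}-1$. Then (D.2) is at most $1+C(c_2+c_0)$. For small constants, the slow and fast laws are within total variation distance $1/4$.

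*Many stretches.* Put $M=\lfloor K/(12h)\rfloor$ and draw fair bits $w_1,\dots,w_M$. Let stretch $i$ be fast exactly when $w_i=1$, and give stretch $M+i$ the opposite speed. Fill the rest of the sample with segments of length $\Delta$. The list and $\widetilde k$ are deterministic, and the count at the end of stretch $M$ is $3hM-1+2h\sum_iw_i$.

The pairs of stretches are independent, and the two possible laws of a pair are within total variation distance $1/2$. Each pair can thus be generated, with probability $1/2$, from a common law that does not depend on $w_i$. Reveal which pairs were generated in this way, together with the bits of all other pairs. The hidden bits remain independent and fair.

Every estimate of the count therefore has expected error at least

$$ch\sqrt M\asymp\sqrt{hK}\asymp\min\{K,\sqrt{sK}/\theta\}.\qquad∎$$

### D.2 Proof of Theorem 3.3(2)

Put $J=\lceil10\log K/\log(e\theta_*/\theta_+)\rceil$. Let $x_0,\dots,x_J$ be the extreme points of the Chebyshev polynomial $T_J$ transferred to $[\theta,\theta_+]$. Let $w_l$ be the Lagrange weights for extrapolation from these points to zero. They alternate in sign. Since $\theta_+\ge2\theta$,

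$$T:=\sum_l|w_l|=T_J\Big(\frac{\theta_++\theta}{\theta_+-\theta}\Big)\le e^{3J\sqrt{\theta/\theta_+}}.$$

The signed measure with mass 1 at zero and masses $-w_l$ at the $x_l$ annihilates polynomials of degree at most $J$. Its normalized positive and negative parts $\pi_0,\pi_1$ thus share their first $J$ moments. Moreover,

$$\pi_1(\{0\})=0,\qquad\pi_0(\{0\})=\varepsilon:=\frac2{1+T}\ge e^{-30\Psi-3}.$$

Since $\theta\le c_0\theta_*$, one of $\theta/\theta_+$ and $\theta_+/\theta_*$ is at most $\sqrt{c_0}$. A small $c_0$ therefore ensures $\varepsilon\ge cK^{-1/2}$.

Form $M=\lfloor K/4\rfloor$ cells of four parts, each of length $\Delta$, with coefficients

$$u,\quad0,\quad\sqrt{x/\Delta}\,\omega,\quad0.$$

Here $u$ is fixed with $\Delta|u|^2=\theta$. Independently in each cell, $\omega$ is uniform on the unit sphere and $x$ is drawn from $\pi_0$ or $\pi_1$, according to the hypothesis. Fill the remainder with alternating parts $u,0$. Assumption B holds for every draw, and a cell with $x=0$ has two fewer changes.

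Let $\mathsf L_x$ be the likelihood ratio of the third part, averaged over $\omega$. Let $\widehat\Sigma$ be the second moment matrix of its $\Delta$ covariate vectors. By (D.1) and symmetry,

$$\mathbb E_0\mathsf L_x\mathsf L_y=\mathbb Ee^{\sqrt{xy}\,\omega^\top\widehat\Sigma\omega'}=\sum_{l\ge0}a_l(xy)^l,\qquad a_l\ge0.$$

At $x=y=e\theta_*$ we have $x^2=o(\Delta)$. So (D.1) bounds this series by

$$C\,\mathbb Ee^{x\omega^\top\omega'}\le Ce^{\min\{x,\ x^2/(2s)\}}\le CK^{15}.$$

Moment matching now gives

$$\mathbb E_0\Big(\int\mathsf L_x\,d(\pi_0-\pi_1)\Big)^2\le\sum_{l>J}a_l\theta_+^{2l}\le CK^{15}\Big(\frac{\theta_+}{e\theta_*}\Big)^{2J}\le CK^{-5}.$$

Summing over cells, the two laws of the whole sample are within total variation distance $CK^{-3/2}$.

Under $\pi_1$, the number of changes is deterministic. Under $\pi_0$, it is smaller by twice a $\mathrm{Binomial}(M,\varepsilon)$ variable, and hence by at least $M\varepsilon$ with probability tending to one. Every estimator has expected error at least $cM\varepsilon$ under one of the two hypotheses. ∎

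## E. Proof of Proposition 3.2

Take $X_i=1$, standard Gaussian errors, and $\beta^0(j)=(-1)^j\kappa/2$ with $\Delta\kappa^2=\theta$. Let $a$ be a large even integer and $A=a^2$. Use $aq$ segments of length $\Delta$, followed by $q$ segments of length $a^2\Delta$. Then $n=qa(a+1)\Delta$ and $\widetilde\tau_{aq}=1/(a+1)$.

Let $Z_i$ be $2Y_i/\kappa$ clipped to $[-1,1]$. The estimator (1.2) maximizes $\sum_i\sigma_iZ_i$, where $\sigma_i=(-1)^j$ on the $j$th proposed segment. For small $\kappa$, we have $|\mathbb EZ_i|\le\kappa$ and $\operatorname{Var}Z_i\ge1/2$. If $\theta\le a^{-2}$, centering the $Z_i$ changes any score by at most $n\kappa\le2aq\sqrt\Delta$.

Let $\Gamma(m,T)$ be the largest sum of absolute increments of the centered walk over $m\le T$ disjoint subintervals of $[0,T]$. Cutting $[0,T]$ into $m$ pieces of nearly equal length produces at most $2m$ subintervals. Hölder's inequality gives

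$$\Gamma(m,T)\le(2m)^{2/3}\Big(\sum_{\text{pieces}}V_3^3\Big)^{1/3},$$

where $V_3$ is the 3-variation on a piece. Lépingle's (1976) inequality bounds the $L^3$ norm of the 3-variation of a martingale by a constant times the $L^3$ norm of its final value. Hence $\mathbb E\Gamma(m,T)\le C\sqrt{mT}$.

Any partition with $\tau_{aq}\le2/(a+1)$ has centered score at most $\Gamma(aq,2aq\Delta)+\Gamma(q,n)$. With probability at least $3/4$, this is at most $Caq\sqrt\Delta$ for an absolute constant $C$.

Now place change $j$ at either $ja\Delta$ or $(j+\frac12)a\Delta$, whichever gives the larger centered score. All resulting lengths lie in $[\Delta,A\Delta]$. The choices involve disjoint observations. By comparison of second and fourth moments, each gains at least $c\sqrt{a\Delta}$ in expectation over the first option.

The centered score of this partition has mean at least $ca^{3/2}q\sqrt\Delta$ and variance $O(n)$. Choose $a$ large, and then $q$ large. With probability at least $1/2$, this partition beats every partition with $\tau_{aq}\le2/(a+1)$, even after the centering is undone. On that event, $\ddot\tau_{aq}-\widetilde\tau_{aq}>1/(a+1)$. ∎
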